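# An Iterative Method of Polynomial Complexity for Nonmonotone Lipschitz Variational Inequalities with Stable Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a Hilbert space governed by a $\lambda$-Lipschitz mapping $B$, possibly mixed with a monotone equilibrium bifunction. No monotonicity is required of $B$. We assume instead that the problem is Lipschitz stable after $tI$ is added to $B$, for every $t\ge0$. The stability constants define a condition number $\Lambda$. We give a strongly convergent method which needs to know only $\lambda$ and reduces the residual by a factor $\varepsilon$ in $O(\Lambda^4\ln(e/\varepsilon))$ evaluations, in any dimension. For equations in infinite dimension, every deterministic method needs $\frac12(\Lambda-1)\ln(1/\varepsilon)-1$ evaluations to reach relative error $\varepsilon$ on some affine mapping with the prescribed stability. Thus nonlinear equations of this kind are at most polynomially harder than linear ones. We deduce exactly which families of two-point quadratic inequalities make Lipschitz equations solvable. We also obtain polynomial bounds for expansive Lipschitz mappings with any fixed angle bound below $\pi$, and for solvable Lipschitz $P_*(\kappa)$ problems with fixed $\kappa$.

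## 1. Introduction

In all that follows, $H$ denotes a real Hilbert space, $C$ a nonempty closed convex subset, and $P_C$ the metric projection onto $C$. The mapping $B:C\to H$ is $\lambda$-Lipschitz with $\lambda>0$, and $F:C\times C\to\mathbb R$ is a monotone bifunction satisfying (A1)–(A4) of Section 2. We seek $q\in C$ with

$$F(q,y)+\langle Bq,y-q\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

For $F=0$ this is the variational inequality $\mathrm{VI}(C,B)$. If also $C=H$, it is the equation $Bq=0$.

The oldest scheme for the variational inequality is

$$x_{n+1}=P_C(x_n-sBx_n),\tag{1.2}$$

which converges for small $s>0$ when $B$ is strongly monotone. Extragradient methods [4, 5] need $O((\lambda/a)\ln(1/\varepsilon))$ steps, where $a$ is the modulus of strong monotonicity.

To weaken this hypothesis, He, Liu, and Fan [1] combined (1.2) with a resolvent step and a viscosity term, and assumed that $B$ is relaxed $(\mu,\nu)$-cocoercive:

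$$\langle Bx-By,x-y\rangle\ge-\mu\|Bx-By\|^2+\nu\|x-y\|^2.\tag{1.3}$$

Their step sizes can be positive only if $\nu>\mu\lambda^2$, and then $B$ is again strongly monotone. So the question of what can really replace monotonicity remained.

Later work did pass beyond monotonicity. Diakonikolas, Daskalakis, and Jordan [6] used a weak Minty condition, and Lee and Kim [7] used negative comonotonicity. Alacaoglu, Kim, and Wright [8] reached all relaxation constants below $1/\lambda$, and Evens et al. [9] treated semimonotone operators. Each of these hypotheses is a single quadratic inequality.

Linear equations need no such inequality. Polynomial iterations converge whenever the spectrum does not separate $0$ from $\infty$, at a rate given by a conformal map [10]. Azizian et al. [11] carried this spectral analysis over to smooth nonlinear problems, with local convergence guarantees. It is natural to ask whether nonsmooth nonlinear problems can be solved globally, at comparable cost, whenever the linear problems obeying the same two-point conditions can.

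Motivated by these works, we answer this question up to a fixed power. Let $m(t)$ be the stability modulus of (1.1) after $tI$ is added to $B$, defined in (2.3), and put

$$\Lambda=\exp\int_0^\infty\Big(\frac1{m(t)}-\frac1{\lambda+t}\Big)dt.\tag{1.4}$$

For strongly monotone $B$ we have $\Lambda\le\lambda/a$. In general, $\Lambda$ is finite exactly when $m$ has no zero.

Theorem 3.1 solves every problem with $\Lambda<\infty$ in $O(\Lambda^4\ln(e/\varepsilon))$ evaluations, without knowledge of $m$. Theorem 3.2 shows, for equations in infinite dimension, that deterministic methods need a number of evaluations at least linear in $\Lambda$. This holds for each stability modulus separately, and already for affine mappings. Section 4 gives applications, including a class that no single quadratic inequality covers. We know of no earlier dimension-free global bound in this generality.

We do not determine the best power of $\Lambda$, which lies between $\pi/2$ and $3.81$. On monotone and comonotone problems, the specialized methods above have better rates.

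Several ingredients are known. The existence argument is the classical method of continuity, which Gaponenko [12] turned into nested iterations for monotone equations. Inexact proximal steps with relative errors go back to Rockafellar [13] and Solodov and Svaiter [14]. Recursive regularization appears in [15, 16], and chains of discs for analytic continuation are analyzed in [17]. The lower bound combines the conformal method of [10] with Nemirovsky's resisting oracle [18].

## 2. Preliminaries

The bifunction is subject to the usual conditions:

(A1) $F(x,x)=0$ on $C$;

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

We use the following notions.

(1) We call $(x,u)\in C\times H$ a *pair*, with *residual* $u$, if

$$F(x,y)+\langle Bx-u,y-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

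Thus $q$ solves (1.1) exactly when $(q,0)$ is a pair. For an equation, the pairs are the points $(x,Bx)$. The *increment* from a pair $(x,u)$ to a pair $(x',u')$ is $(d,v)=(x'-x,u'-u)$.

(2) For $d\ne0$, let $z(d,v)$ be the complex number with modulus $\|v\|/\|d\|$, real part $\langle v,d\rangle/\|d\|^2$, and nonnegative imaginary part. These numbers and their conjugates form the scaled relative graph of [19]. We have

$$\|v+td\|=|z(d,v)+t|\,\|d\|,\quad t\in\mathbb R.\tag{2.2}$$

(3) The *stability modulus* of (1.1) is

$$m(t)=\min\Big\{\lambda+t,\ \inf\frac{\|v+td\|}{\|d\|}\Big\},\quad t\ge0,\tag{2.3}$$

where the infimum is over all increments with $d\neq0$. Positivity of $m(t)$ means that solutions of the problem with mapping $B+tI-w$ depend in a Lipschitz way on $w\in H$. Their existence is not assumed.

(4) A *profile* is a $1$-Lipschitz function $\rho:[0,\infty)\to[0,\infty)$ with $t-\lambda\le\rho(t)\le t+\lambda$. We write $\Lambda(\rho)$ for (1.4) with $\rho$ in place of $m$.

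(5) For $0<\varphi\le\pi/2$, we say that $B$ has *angle at most $\pi-\varphi$* if

$$\langle Bx-By,x-y\rangle\ge-\cos\varphi\,\|Bx-By\|\,\|x-y\|,\quad\forall x,y\in C.\tag{2.4}$$

For $\varphi=\pi/2$ this is monotonicity.

**Example 2.1.** Let $A_1:H\to H$ be $a$-strongly monotone and $L$-Lipschitz, and let $A_2:H\to H$ be monotone and Lipschitz. Then $B=A_1A_2$ satisfies (2.4) with $\sin\varphi=a/L$. It need not be monotone for any inner product.

*Proof.* Suppose $A_2x\ne A_2y$, since otherwise there is nothing to prove. The vector $A_2x-A_2y$ makes an angle at most $\pi/2$ with $x-y$, and at most $\arccos(a/L)=\pi/2-\varphi$ with $Bx-By$. Adding the angles gives (2.4). For plane rotations through $\pi/4$ and $\pi/2$, the composition has eigenvalues with negative real part. □

**Lemma 2.2** (see [2, 3]). *For $s>0$ and $w\in H$ there is exactly one point $T_sw\in C$ such that*

$$F(T_sw,y)+\frac1s\langle y-T_sw,T_sw-w\rangle\ge0,\quad\forall y\in C.$$

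*The mapping $T_s$ is nonexpansive.*

For $F=0$ we have $T_s=P_C$. Comparing with (2.1), we see that $(x,u)$ is a pair if and only if

$$x=T_s\big(x+s(u-Bx)\big).\tag{2.5}$$

In particular, any $w\in H$ gives a pair $x=T_sw$, $u=Bx+(w-x)/s$.

**Lemma 2.3.** *The function $m$ is a profile. Every profile $\rho$ satisfies $\Lambda(\rho)\ge\lambda/\rho(0)\ge1$ and*

$$\int_0^{2\lambda}\frac{dt}{\rho(t)}-\ln3\le\ln\Lambda(\rho)\le\int_0^{2\lambda}\frac{dt}{\rho(t)}.\tag{2.6}$$

*Moreover, $\Lambda(\rho)<\infty$ if and only if $\rho$ has no zero.*

*Proof.* As an infimum of nonnegative $1$-Lipschitz functions, $m$ is $1$-Lipschitz. Write (2.1) for two pairs, test each at the other point, and add. By (A2),

$$\langle v,d\rangle\ge\langle Bx'-Bx,d\rangle\ge-\lambda\|d\|^2.$$

Hence $m(t)\ge t-\lambda$, and $m$ is a profile.

The first bound follows from $\rho(t)\le\rho(0)+t$. For (2.6), note that $\int_0^{2\lambda}dt/(\lambda+t)=\ln3$ and

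$$0\le\int_{2\lambda}^\infty\Big(\frac1{\rho(t)}-\frac1{t+\lambda}\Big)dt\le\int_{2\lambda}^\infty\Big(\frac1{t-\lambda}-\frac1{t+\lambda}\Big)dt=\ln3.$$

If $\rho$ has no zero, the integral in (2.6) is finite. If $\rho(t_*)=0$, then $t_*\le\lambda$ and $\rho(t)\le|t-t_*|$, so it diverges. □

A *deterministic method with $N$ evaluations* for an equation chooses points $x_1,\dots,x_N$ and an output $x_{N+1}$, each as a function of the values of $B$ at the earlier points. For a profile $\rho$ without zeros, let $\mathcal K(\rho)$ be the class of $\lambda$-Lipschitz mappings $B:H\to H$ whose equations satisfy $m\ge\rho$. Let $\mathbb D$ be the open unit disc, and put

$$G_\rho=\{\infty\}\cup\{|z|>\lambda\}\cup\bigcup_{t\ge0}\{|z+t|<\rho(t)\}.$$

**Lemma 2.4.** *Let $H$ be infinite dimensional. Let $\psi$ map $\mathbb D$ conformally onto a domain containing $G_\rho$, with $\psi(\bar\zeta)=\overline{\psi(\zeta)}$, $\psi(0)=\infty$, and $\psi(\theta)=0$ for some $\theta\in(0,1)$. Then for each deterministic method with $N$ evaluations there is an affine $B\in\mathcal K(\rho)$, with zero $q\ne0$, such that*

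$$\|x_{N+1}-q\|\ge\theta^{N+1}\|q\|.\tag{2.7}$$

*Proof.* Since $\psi$ is injective, it is bounded outside each neighborhood of its simple pole. So $\zeta\psi(\zeta)$ is bounded and holomorphic, with real Taylor coefficients. By Fatou's theorem, $\psi$ has radial limits almost everywhere. They lie outside $\psi(\mathbb D)$, because $\psi$ is a homeomorphism. Hence, almost everywhere on the unit circle,

$$|\psi|\le\lambda,\qquad|\psi+t|\ge\rho(t)\quad\forall t\ge0.\tag{2.8}$$

Let $E$ be the real Hilbert space of square integrable functions on the circle with real Fourier coefficients. It has the orthonormal basis $e_j=\zeta^j$, $j\in\mathbb Z$. Let $E_n$ be the closed span of the $e_j$ with $j\ge-n$. Multiplication by $\psi$ is an operator $L$ on $E$ with $LE_n\subset E_{n+1}$. Put

$$g=\sum_{n\ge0}\theta^ne_{-n}=\frac{\zeta}{\zeta-\theta}.$$

Then $\operatorname{dist}(g,E_N)=\theta^{N+1}\|g\|$. Since $\psi(\theta)=0$, the function $Lg=\zeta\psi(\zeta)/(\zeta-\theta)$ is bounded and holomorphic in $\mathbb D$. Thus $Lg\in E_0$.

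For a linear isometry $U:E\to H$, define

$$Bx=U(LU^*x-Lg)+\lambda(x-UU^*x).\tag{2.9}$$

By (2.8) and $\rho(t)\le\lambda+t$, we have $B\in\mathcal K(\rho)$. Its zero is $q=Ug$.

We choose the vectors $f_j=Ue_j$ while the method runs. First fix orthonormal vectors $f_j$, $j\ge0$, with infinite-dimensional orthogonal complement. When $x_k$ is presented, $1\le k\le N+1$, choose a unit vector $f_{-k}$ orthogonal to $x_1,\dots,x_k$ and to all $f_j$ with $j>-k$. Choose the remaining $f_{-k}$ in the same way, orthogonal to $x_1,\dots,x_{N+1}$.

Then $U^*x_k\in E_{k-1}$ and $LU^*x_k-Lg\in E_k$. So $Bx_k$ depends only on vectors already chosen, and all answers agree with the final mapping (2.9). Finally,

$$\|x_{N+1}-q\|\ge\|U^*x_{N+1}-g\|\ge\operatorname{dist}(g,E_N),$$

which is (2.7). □

## 3. Main Results

The method keeps a current pair and a profile $\rho$, which is its estimate of $m$. Initially $\rho(t)=\lambda+t$. Given $\rho$, put

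$$t_0=\frac{25\lambda}4,\qquad s=\frac1{t_0},\qquad t_{j+1}=\max\Big\{0,\ t_j-\frac{\rho(t_j)}5\Big\},\tag{3.1}$$

and let $J$ be the first index with $t_J=0$.

For $0\le j\le J$ we define a procedure $Q_j(\xi,p)$. It takes a pair $\xi$ and a vector $p$, and returns a pair whose increment from $\xi$ approximately satisfies $v+t_jd=p$. For $\xi=(x,u)$, the pair $Q_0(\xi,p)=(x',u')$ is

$$x'=T_s\big(x+s(u-Bx+p)\big),\qquad u'=u+p+Bx'-Bx-t_0(x'-x).\tag{3.2}$$

The value $Bx$ is stored with each pair. So (3.2), which we call a *step*, costs one evaluation of $B$ and one of $T_s$. The procedure $Q_{j+1}(\xi,p)$ calls $Q_j$ twice:

$$\xi'=Q_j(\xi,p),\qquad p'=p-(v+t_{j+1}d),\qquad Q_{j+1}(\xi,p)=Q_j(\xi',p'),\tag{3.3}$$

where $(d,v)$ is the increment from $\xi$ to $\xi'$. After each of the two calls, the increment $(d,v)$ made by that call is tested:

$$\|v+t_jd\|\ge\tfrac{29}{30}\rho(t_j)\|d\|.\tag{3.4}$$

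A *run* is an attempt to compute

$$(x_{n+1},u_{n+1})=Q_J\big((x_n,u_n),-u_n\big).\tag{3.5}$$

If a test fails at any level, the run is abandoned. The offending increment has $d\ne0$, and $\rho$ is replaced by

$$\rho^+(t)=\min\Big\{\rho(t),\frac{\|v+td\|}{\|d\|}\Big\}.\tag{3.6}$$

Then (3.1) is recomputed, and a new run starts from $(x_n,u_n)$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $F$ satisfy (A1)–(A4), and let $B:C\to H$ be $\lambda$-Lipschitz. Suppose that $m(t)>0$ for all $t\ge0$, and put $\Lambda=\Lambda(m)$. Then (1.1) has exactly one solution $q$. From any pair $(x_0,u_0)$, the method (3.1)–(3.6) generates a sequence with*

$$m(0)\|x_n-q\|\le\|u_n\|\le(4/25)^n\|u_0\|.\tag{3.7}$$

*For $0<\varepsilon<1$, it reaches $\|u_n\|\le\varepsilon\|u_0\|$ after at most*

$$K_0\Lambda^\gamma\ln\frac e\varepsilon\quad\text{steps},\qquad\gamma=\frac{\ln2}{\ln(6/5)}<3.81,\tag{3.8}$$

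*including those of abandoned runs. Here $K_0$ is an absolute constant.*

*Proof.* By (2.5), the output of (3.2) is a pair. So by (2.3) and (3.6), every estimate $\rho$ is a profile with $\rho\ge m$. In particular, $\rho$ has a positive minimum on $[0,t_0]$, the index $J$ is finite, and $\Lambda(\rho)\le\Lambda$.

First, we show that the increment of every completed call $Q_j(\xi,p)$ satisfies

$$\|v+t_jd-p\|\le\tfrac4{25}\|p\|.\tag{3.9}$$

For $j=0$, (2.5) and the nonexpansiveness of $T_s$ give $\|d\|\le s\|p\|$. By (3.2),

$$\|v+t_0d-p\|=\|Bx'-Bx\|\le\lambda s\|p\|=\tfrac4{25}\|p\|.$$

Assume (3.9) at level $j$, and consider the first call in (3.3). We have $\|v+t_jd\|\le\frac{29}{25}\|p\|$. Since the test (3.4) was passed, $\rho(t_j)\|d\|\le\frac65\|p\|$. As $0\le t_j-t_{j+1}\le\rho(t_j)/5$, it follows that

$$\|p'\|=\|v+t_{j+1}d-p\|\le\tfrac4{25}\|p\|+\tfrac6{25}\|p\|=\tfrac25\|p\|.\tag{3.10}$$

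The same estimate applies to the increment $(d',v')$ of the second call, with $p'$ in place of $p$. Therefore

$$\|(v+v')+t_{j+1}(d+d')-p\|=\|v'+t_{j+1}d'-p'\|\le\tfrac25\|p'\|\le\tfrac4{25}\|p\|.$$

This proves (3.9) at level $j+1$. Taking $j=J$ and $p=-u_n$, we see that a completed run gives

$$\|u_{n+1}\|\le\tfrac4{25}\|u_n\|.\tag{3.11}$$

Next, we bound the cost of one run. For $j\le J-2$ we have $t_j-t_{j+1}=\rho(t_j)/5$. Since $\rho$ is $1$-Lipschitz,

$$\int_{t_{j+1}}^{t_j}\frac{dt}{\rho(t)}\ge\int_0^{\rho(t_j)/5}\frac{d\tau}{\rho(t_j)+\tau}=\ln\frac65.$$

The integrand defining $\Lambda(\rho)$ is nonnegative, so summation gives

$$(J-1)\ln\frac65\le\int_0^{t_0}\frac{dt}{\rho(t)}\le\ln\Lambda(\rho)+\ln\frac{29}4.$$

Hence the number of steps in a run, completed or not, is at most

$$2^J\le2\Big(\frac{29}4\Lambda(\rho)\Big)^\gamma.\tag{3.12}$$

Next, we bound the total cost of the abandoned runs. Suppose that (3.4) fails, and put $a=\rho(t_j)$. Then $\rho^+(t_j)<\frac{29}{30}a$. On the interval $[t_j,t_j+a/120]$ we have

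$$\rho^+\le\tfrac{117}{120}a,\qquad\rho\ge\tfrac{119}{120}a.$$

Since $\rho^+\le\rho$ everywhere,

$$\ln\Lambda(\rho^+)-\ln\Lambda(\rho)\ge\frac1{117}-\frac1{119}>\frac1{7000}.\tag{3.13}$$

Thus the values $\Lambda(\rho)$ increase at least geometrically and never exceed $\Lambda$. Only finitely many runs are abandoned, and by (3.12) their total cost is at most

$$\frac{2(29\Lambda/4)^\gamma}{1-e^{-\gamma/7000}}.$$

By (3.11), at most $\ln(e/\varepsilon)$ completed runs are needed. This proves (3.8).

Finally, we prove convergence. By (2.3),

$$m(0)\|x_n-x_k\|\le\|u_n-u_k\|.$$

Since $u_n\to0$, the sequence $\{x_n\}$ converges to some $q\in C$. Passing to the limit in (2.5) shows that $(q,0)$ is a pair. Applying (2.3) to two solutions gives uniqueness, and applying it to $(q,0)$ and $(x_n,u_n)$ gives (3.7). □

For a class $\mathcal K$ of uniquely solvable equations, let $N(\mathcal K,\varepsilon)$ be the least $N$ for which some deterministic method guarantees $\|x_{N+1}-q\|\le\varepsilon\|q\|$ on all of $\mathcal K$. Let $\mathcal K_{\rm aff}$ denote the affine members of $\mathcal K$.

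**Theorem 3.2.** *Let $H$ be infinite dimensional. Let $\Sigma$ be a nonempty compact subset of $\{|z|\le\lambda\}$ that does not meet $(-\infty,0]$. Put $\rho(t)=\operatorname{dist}(-t,\Sigma)$ and $\Lambda=\Lambda(\rho)$. Then, for $0<\varepsilon<1$ and an absolute constant $K_1$,*

$$\frac{\Lambda-1}2\ln\frac1\varepsilon-1\le N(\mathcal K(\rho)_{\rm aff},\varepsilon)\le N(\mathcal K(\rho),\varepsilon)\le K_1\Lambda^4\ln\frac e\varepsilon.\tag{3.14}$$

The modulus $m$ of every equation with $\Lambda(m)<\infty$ has this form. By (2.2), one takes for $\Sigma$ the closure of the set of its numbers $z(d,v)$, together with $\lambda$.

*Proof.* Clearly $\rho$ is a profile without zeros. For the upper bound, apply Theorem 3.1 with $x_0=0$ and accuracy $\varepsilon/\Lambda$. Since $\|u_0\|\le\lambda\|q\|$ and $\lambda/\rho(0)\le\Lambda$, the error is at most $\varepsilon\|q\|$. The factor $\ln\Lambda$ is absorbed because $\gamma<4$.

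For the lower bound we may assume $\Lambda>1$, so that $\Sigma\ne\{\lambda\}$.

First, we construct the mapping $\psi$ of Lemma 2.4. The set $G_\rho$ omits $\lambda$ and $\Sigma$. Let $\Omega\subset\mathbb C$ be its image under $w=1/(\lambda-z)$. Then $\Omega$ is a union of open discs and half-planes symmetric about $\mathbb R$, each of which meets the segment $[0,1/\lambda]\subset\Omega$. Hence $\Omega\cap\mathbb R$ is an interval, and $\Omega$ contains the vertical segment joining any of its points to the conjugate point. It follows that $\Omega$ is simply connected. Also $\Omega\ne\mathbb C$.

Let $\chi:\mathbb D\to\Omega$ be the Riemann map with $\chi(0)=0$ and $\chi'(0)>0$. By uniqueness it commutes with conjugation, so it maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb R$. Define $\theta\in(0,1)$ by $\chi(\theta)=1/\lambda$. Then $\psi=\lambda-1/\chi$ satisfies the hypotheses of Lemma 2.4.

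Next, we estimate $\theta$. Let $h$ be the hyperbolic density of $\Omega$, given by

$$h(\chi(\zeta))\,|\chi'(\zeta)|=\frac2{1-|\zeta|^2}.$$

By the Schwarz–Pick lemma, enlarging a domain cannot increase its density. We claim that

$$h(w)\ge\frac1{|w-w_0|}\quad\text{for }w\in\Omega\cap\mathbb R,\ w_0\in\mathbb C\setminus\Omega.\tag{3.15}$$

By symmetry, take $w_0=a+ib$ with $b\ge0$. Then $\Omega$ omits the set $\{a+iy:|y|\ge b\}$. If $b=0$, it lies in a half-plane whose density at $w$ is $1/|w-a|$. If $b>0$, it lies in the conformal image of $\mathbb D$ under $\zeta\mapsto a+2b\zeta/(1-\zeta^2)$. At the image $w$ of a real $\zeta$, the density of that domain is

$$\frac{1-\zeta^2}{b(1+\zeta^2)}=\frac1{|w-w_0|}.$$

This proves (3.15).

Now let $w=1/(\lambda+t)$, and choose $z_0\in\Sigma$ with $|z_0+t|=\rho(t)$. If $z_0\ne\lambda$, then (3.15) with $w_0=1/(\lambda-z_0)$ gives

$$h(w)\Big|\frac{dw}{dt}\Big|\ge\frac{|\lambda-z_0|}{(\lambda+t)\rho(t)}\ge\frac1{\rho(t)}-\frac1{\lambda+t}.$$

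If $z_0=\lambda$, the right side is zero and the bound is trivial. Integrating over $t\ge0$, we obtain

$$\ln\frac{1+\theta}{1-\theta}=\int_0^{1/\lambda}h(w)\,dw\ge\ln\Lambda.\tag{3.16}$$

Hence $\ln(1/\theta)\le2/(\Lambda-1)$. By (2.7), accuracy $\varepsilon$ requires $(N+1)\ln(1/\theta)\ge\ln(1/\varepsilon)$, which gives the first inequality of (3.14). □

**Remark 3.3.** The stability hypothesis need not be checked in advance. Estimate (3.11) uses only the tests (3.4), so every completed run reduces the residual. Every estimate $\rho$ certifies that $\Lambda\ge\Lambda(\rho)$.

**Remark 3.4.** Let $S:C\to H$ be Lipschitz. A common solution of $Sx=x$, of the equilibrium problem for $F$, and of $\mathrm{VI}(C,B)$, as sought in [1], solves (1.1) with the mapping $B+I-S$. If such a point exists and this combined problem has finite $\Lambda$, Theorem 3.1 finds it. For nonexpansive $S$ and $\nu>\mu\lambda^2$ in (1.3), one has $\Lambda\le(\lambda+2)/(\nu-\mu\lambda^2)$.

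## 4. Applications

Monotonicity, cocoercivity, expansiveness, and (1.3) are all inequalities of the form

$$a_i\|Bx-By\|^2+b_i\langle Bx-By,x-y\rangle+c_i\|x-y\|^2\ge0,\quad\forall x,y\in H.\tag{4.1}$$

For an arbitrary family of them, solvability is decided by the scalar mappings.

**Theorem 4.1.** *Let $H$ be infinite dimensional, and let $\mathcal K$ be the class of $\lambda$-Lipschitz mappings $B:H\to H$ satisfying a finite or infinite family of inequalities (4.1). Put $Z=\{z\in\mathbb R:zI\in\mathcal K\}$.*

(i) *If $Z\subset(0,\infty)$ or $Z\subset(-\infty,0)$, then every $B\in\mathcal K$ has exactly one zero, and $N(\mathcal K,\varepsilon)=O(\ln(e/\varepsilon))$. The constant depends only on $\lambda$ and the family.*

(ii) *Otherwise, $\mathcal K$ contains an affine mapping without zeros.*

*Proof.* (i) Replacing $B$ by $-B$ if necessary, assume $Z\subset(0,\infty)$. The compact set

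$$\Sigma=\{\lambda\}\cup\{|z|\le\lambda:\ a_i|z|^2+b_i\operatorname{Re}z+c_i\ge0\ \text{for all }i\}$$

does not meet $(-\infty,0]$. It contains the numbers $z(d,v)$ of every $B\in\mathcal K$. By (2.2), $\mathcal K\subset\mathcal K(\rho)$ for $\rho(t)=\operatorname{dist}(-t,\Sigma)$, so Theorems 3.1 and 3.2 apply.

(ii) Take $z_-\le0\le z_+$ in $Z$. Put $\alpha=(z_++z_-)/2$ and $\beta=(z_+-z_-)/2$, so that $|\alpha|\le\beta$. Let $V$ shift an orthonormal sequence $e_0,e_1,\dots$ forward and fix its orthogonal complement. Put $Bx=\alpha x+\beta Vx-e_0$. This mapping is $\lambda$-Lipschitz, since $|\alpha|+\beta\le\lambda$.

For a unit vector $d=x-y$, the left side of (4.1) is an affine function of $\langle Vd,d\rangle\in[-1,1]$. At the endpoints it takes the values belonging to $z_\pm I$, which are nonnegative. Thus $B\in\mathcal K$.

The coordinates of a zero would satisfy $\alpha x_0=1$ and $\alpha x_{n+1}=-\beta x_n$. This forces $|x_n|\ge|x_0|>0$ for all $n$, which is impossible. □

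For example, (1.3) with $\mu,\nu>0$ falls under (i) whenever $\nu>\mu\lambda^2-\lambda$.

**Theorem 4.2.** *Let $H$ be infinite dimensional, $0<\varphi\le\pi/2$, and $0<\nu\le\lambda$. Let $\mathcal A$ be the class of $\lambda$-Lipschitz mappings $B:H\to H$ of angle at most $\pi-\varphi$ with $\|Bx-By\|\ge\nu\|x-y\|$. Then every $B\in\mathcal A$ has exactly one zero, and for $0<\varepsilon<1$,*

$$\frac12\Big[\Big(\frac\lambda\nu\sin^2\frac\varphi2\Big)^{\pi/(2\varphi)}-1\Big]\ln\frac1\varepsilon-1\le N(\mathcal A,\varepsilon)\le K_1\Big(\frac{2e\lambda}\nu\Big)^{4/\sin\varphi}\ln\frac e\varepsilon.\tag{4.2}$$

*Proof.* Let $\Sigma=\{\nu\le|z|\le\lambda,\ |\arg z|\le\pi-\varphi\}$ and $\rho(t)=\operatorname{dist}(-t,\Sigma)$. Then $\rho(0)=\nu$, and the law of cosines gives $\rho(t)\ge\max\{\nu,t\}\sin\varphi$.

By (2.2), $\mathcal A\subset\mathcal K(\rho)$. Conversely, if $z\ne0$ makes an angle $\omega<\varphi$ with the negative axis, then $|z+t|=t\sin\omega<\rho(t)$ at $t=|z|/\cos\omega$. Hence $\mathcal A=\mathcal K(\rho)$. By (2.6),

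$$\Lambda(\rho)\le(2e\lambda/\nu)^{1/\sin\varphi},\tag{4.3}$$

and the upper bound follows from Theorem 3.2.

For the lower bound, put $a=\nu/\sin(\varphi/2)$ and $b=\lambda\sin(\varphi/2)$. We may assume $a<b$. The equation

$$\frac{a-\psi(\zeta)}{b-\psi(\zeta)}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2\varphi/\pi}$$

defines a conformal map $\psi$ of $\mathbb D$ onto the domain $G$ where $|\arg\frac{a-z}{b-z}|<\varphi$. This domain contains the complement of $\Sigma$:

- If $|z|<\nu$, both $a-z$ and $b-z$ have argument of modulus less than $\varphi/2$.
- If $|z|>\lambda$, the same holds for $1-a/z$ and $1-b/z$.
- If $|\arg(-z)|<\varphi$, the arguments of $a-z$ and $b-z$ both lie between $0$ and $\arg(-z)$.

Thus $G\supset G_\rho$, and Lemma 2.4 applies with $(1+\theta)/(1-\theta)=(b/a)^{\pi/(2\varphi)}$. We conclude as after (3.16). □

**Remark 4.3.** Both exponents in (4.2) are of order $1/\varphi$. Comparing (4.2) with (4.3) as $\varphi\to0$ shows that the power $4$ in (3.14) cannot be replaced by a number below $\pi/2$.

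When $\lambda\cos\varphi\ge\nu$, no single inequality (4.1) valid on $\mathcal A$ excludes all scalars in $[-\lambda,0]$. Indeed, if $a_i|z|^2+b_i\operatorname{Re}z+c_i$ is negative at $0$ and at $-\lambda$, it is negative on the circle $|z|^2=-\lambda\operatorname{Re}z$. That circle contains the point $\lambda\cos\varphi\,e^{i(\pi-\varphi)}$ of $\Sigma$.

We now allow $m(0)=0$, so that solutions need not be unique.

**Theorem 4.4.** *Let $F$ satisfy (A1)–(A4), let $B:C\to H$ be $\lambda$-Lipschitz, and let (1.1) have a solution $q$. Suppose that, for some $K\ge1$, all increments satisfy*

$$K\|v+td\|\ge t\|d\|,\quad\forall t>0.\tag{4.4}$$

*Given a pair $(x_0,u_0)$ and $0<\varepsilon<1$, one can compute in at most $K_0(5/\varepsilon)^{\gamma K}\ln(e/\varepsilon)$ steps a pair $(x,u)$ with*

$$\|u\|\le(1+K)\,\varepsilon\,\big(\|u_0\|+\lambda\|x_0-q\|\big).\tag{4.5}$$

*Proof.* Put $\tau=\varepsilon\lambda$ and replace $B$ by $B+\tau(I-x_0)$, with Lipschitz bound $2\lambda$. The new problem has $(x_0,u_0)$ as a pair, and its stability modulus is at least $(t+\tau)/K$. By (2.6), its condition number satisfies

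$$\ln\Lambda\le\int_0^{4\lambda}\frac{K\,dt}{t+\tau}\le K\ln\frac5\varepsilon.$$

Theorem 3.1 gives, at the stated cost, a pair $(x,\tilde u)$ of the new problem with $\|\tilde u\|\le\varepsilon\|u_0\|$. Then $(x,u)$ with $u=\tilde u-\tau(x-x_0)$ is a pair of (1.1). Applying (4.4) to $(q,0)$ and $(x,u)$, we get

$$\|u\|\le(1+K)\|u+\tau(x-q)\|=(1+K)\|\tilde u+\tau(x_0-q)\|,$$

which gives (4.5). □

The last result concerns the $P_*(\kappa)$ condition, introduced for linear complementarity problems in the study of interior point methods [20].

**Theorem 4.5.** *Let $H=H_1\oplus\dots\oplus H_n$, $C=C_1\times\dots\times C_n$, $F=0$, and $\kappa\ge0$. Let $B=(B_1,\dots,B_n)$ be $\lambda$-Lipschitz, and suppose that for all $x,y\in C$ the numbers $\pi_i=\langle B_ix-B_iy,x_i-y_i\rangle$ satisfy*

$$\sum_i\pi_i+4\kappa\sum_i\max\{\pi_i,0\}\ge0.\tag{4.6}$$

*If $\mathrm{VI}(C,B)$ has a solution, then the conclusion of Theorem 4.4 holds with $K=\sqrt{1+4\kappa}$, independently of $n$.*

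*Proof.* Let $(d,v)$ be an increment, and let $\pi_i$ correspond to its two points. Varying only the $i$th block of $y$ in (2.1) gives $\langle v_i,d_i\rangle\ge\pi_i$.

Put $w_i=K^2d_i$ if $\pi_i>0$, and $w_i=d_i$ otherwise. Then $\langle v,w\rangle\ge0$ by (4.6). Also $\langle d,w\rangle\ge\|d\|^2$ and $\langle d,w\rangle\ge\|w\|^2/K^2$, so $\langle d,w\rangle\ge\|d\|\|w\|/K$. Therefore

$$\|v+td\|\,\|w\|\ge\langle v+td,w\rangle\ge\frac tK\|d\|\,\|w\|,$$

which is (4.4). □
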